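# Jacobi Zeros Determine Sample-wise Multiple Descent for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how many times the limiting risk of ridge or ridgeless regression can descend as the sample grows. The features are Gaussian, the dimension is proportional to the sample size, and the signal is an arbitrary deterministic vector. For noisy ridgeless regression, $k\ge3$ descents are possible if and only if the covariance is allowed $k-1$ distinct eigenvalues and a condition number above the reciprocal of the first positive node of the $k$-point Gauss–Lobatto rule on $[0,1]$. In particular, triple descent begins at condition number $2$. We also find every threshold for ridge regression and for noiseless interpolation. The largest number of descents at condition number $K$ is asymptotic to $\frac{j}{2}\sqrt K$, where $j$ is the first positive zero of the Bessel function $J_0$, $J_1$ or $J_2$, according to the setting. The extremal curves owe their oscillations to the signal: they occur for spectral distributions arbitrarily close to a point mass.

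## 1 Introduction

The discovery of double descent (Belkin et al., 2019) drew attention to the fact that more data can hurt linear regression (Nakkiran, 2019; Hastie et al., 2022). With anisotropic features this can happen repeatedly. Nakkiran et al. (2021) observed it numerically for a covariance with eigenvalues $1$ and $10$. Mel & Ganguli (2021) and Bodin & Macris (2022) obtained multiple descent from widely separated eigenvalue scales, and Canatar et al. (2021) found a similar picture for kernels. Chen et al. (2021) showed that curves in the number of parameters can be designed. More recently, Huang et al. (2026) located the divergent peaks of degenerate heterogeneous designs, and Moisescu-Pareja & Dohmatob (2026) produced further peaks by mixing populations of different scales.

Our starting point is Anonymous (n.d.). That paper computes the limiting risk for a deterministic signal and finitely many eigenvalues. It then proves that the variance of a two-block model acquires a second peak when the eigenvalue ratio is sufficiently large, and it attributes multiple descent to spectral multiplicity and severe ill-conditioning. It does not say how much of either is needed.

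We answer that question for every number of descents. Our result differs from the work above in three respects. First, it gives a necessary and sufficient condition with exact constants. Second, it concerns the full risk, uniformly over signals, noise levels and penalties. Third, it exhibits a mechanism that needs no separation of scales. A signal placed in small low-variance eigenspaces can imitate a quadrature rule, and this makes the risk oscillate.

### 1.1 Problem Setup

**Data Distribution.** The $n$ training pairs are independent copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top\theta^*+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. The distinct eigenvalues of $\Sigma\in\mathbb R^{d\times d}$ are $0<\lambda_1<\dots<\lambda_m$. Their multiplicities are $d_i$ and their eigenprojections are $\Pi_i$. The condition number is $\lambda_m/\lambda_1$.

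**Ridge Estimator and Minimum-Norm Estimator.** For $\lambda>0$, let $\hat\theta$ minimize $\frac1n\|X\theta-\mathbf y\|_2^2+\lambda\|\theta\|_2^2$. For $\lambda=0$, let $\hat\theta=X^+\mathbf y$. The penalty $\lambda$ stays fixed as $n$ varies. Put
$$R_{\lambda,n,d}=\mathbb E\big[(\hat\theta-\theta^*)^\top\Sigma(\hat\theta-\theta^*)\big].$$

**Asymptotic Regime.** Let $d\to\infty$ with $d_i/d\to p_i>0$, $\lambda_i\|\Pi_i\theta^*\|_2^2\to w_i\ge0$ and $n/d\to\gamma$. A *model* is a choice of $(\lambda_i,p_i,w_i)_{i\le m}$, $\sigma$ and $\lambda$. Its *risk curve* is $R(\gamma)=\lim R_{\lambda,n,d}$, where $\gamma=1$ is omitted if $\lambda=0$. Every model has one of three types:

- type $a=0$, noiseless ridgeless: $\lambda=\sigma=0$;
- type $a=1$, noisy ridgeless: $\lambda=0<\sigma$;
- type $a=2$, ridge: $\lambda>0$.

**Definition 1 (Descents).** A *zigzag of length $L$* for a function or sequence $f$ consists of points $t_1<\dots<t_L$ with $f(t_1)>f(t_2)<f(t_3)>\cdots$. The *number of descents* of $f$ is the largest $k$ for which it has a zigzag of length $2k$.

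This counts the decreasing stretches of the curve. The number of peaks of a risk curve is either the same or one less.

### 1.2 Our Contributions

1. For each type and each $k$, we find the exact condition number and the exact number of distinct eigenvalues needed for $k$ descents. One construction meets both requirements simultaneously.
2. We deduce the maximal number of descents for every pair $(m,K)$, and a square-root law in $K$ with its sharp constant. Allowing a fixed ridge penalty increases this constant.
3. We show that the ridgeless oscillations can be placed near any sample ratio in $(0,1)$. We also bound the number of descents of a given relative depth.

## 2 Preliminaries

**Notation.** For $a\in\{0,1,2\}$ and $N\ge1$, let $0<s_1<\dots<s_N<1$ be the zeros of the Jacobi polynomial $P_N^{(a,1)}(1-2s)$. This is the orthogonal polynomial of degree $N$ for the weight $s^a(1-s)$ on $[0,1]$. Define
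$$K_{N,a}=1/s_1,\qquad e_0=1,\qquad e_1=e_2=2 .$$

**Limiting Risk.** For $z\in I=(0,1/\lambda)$, with $1/0=\infty$, set
$$\mathrm{df}_j(z)=\sum_i p_i\Big(\frac{\lambda_i z}{1+\lambda_i z}\Big)^j,\qquad \gamma(z)=\frac{\mathrm{df}_1(z)}{1-\lambda z}.$$
The map $z\mapsto\gamma(z)$ is increasing. Its range is $(0,\infty)$ if $\lambda>0$ and $(0,1)$ if $\lambda=0$. Our only input from random matrix theory is the known formula
$$R(\gamma(z))+\sigma^2=E(z):=\frac{F(z)}{H(z)},\qquad F(z)=\sigma^2+\sum_i\frac{w_i}{(1+\lambda_i z)^2},\qquad H(z)=1-\frac{\mathrm{df}_2(z)}{\gamma(z)},\tag{1}$$
together with $R(\gamma)=\sigma^2/(\gamma-1)$ for $\lambda=0$ and $\gamma>1$. See Hastie et al. (2022) and Bach (2023). Theorem 1 of Anonymous (n.d.) takes the form (1) after substituting $1/z=\lambda+\sum_j\lambda_j\rho_j^*$.

Multiplying $\lambda$ and all $\lambda_i$ by one constant, with the $w_i$ fixed, leaves $R$ unchanged. We therefore normalize $\lambda_m=1$ in the proofs.

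## 3 Main Results

### 3.1 Exact Thresholds for Sample-wise Multiple Descent

**Theorem 1.** *Let $a\in\{0,1,2\}$, $N\ge1$ and $k=N+e_a$.*

1. *A model of type $a$ with at least $k$ descents has condition number strictly greater than $K_{N,a}$.*
2. *Such a model has at least $N+1$ distinct eigenvalues.*
3. *For every $K>K_{N,a}$, there is a model of type $a$ with $N+1$ distinct eigenvalues, condition number less than $K$, and $k$ descents.*

The first thresholds are as follows.

| Descents | Noiseless ridgeless | Noisy ridgeless | Ridge |
|---|---|---|---|
| 3 | $4+\sqrt6$ | $2$ | $5/3$ |
| 4 | $\approx11.29$ | $(5+\sqrt5)/2$ | $(4+\sqrt2)/2$ |
| 5 | $\approx17.51$ | $\approx5.79$ | $\approx4.06$ |

For $a=1$, the points $0,s_1,\dots,s_N,1$ are the $k$ Gauss–Lobatto nodes. The threshold $2$ comes from the midpoint in Simpson's rule.

Item 1 is the main difficulty. The turning points of $F/H$ may lie at different heights, so it is not enough to count the solutions of $F=cH$ for each $c$. We instead differentiate the numerator and denominator repeatedly, using operators tied to the Jacobi zeros. Each step loses at most one turning point, provided that the denominator stays positive. Lemma 4 establishes this positivity for all admissible spectra and penalties at once.

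**Corollary 1 (Square-root law).** *Among models of type $a$ with at most $m$ distinct eigenvalues and condition number at most $K$, the maximal number of descents is*
$$e_a+\min\big\{m-1,\ \#\{N\ge1:K_{N,a}<K\}\big\}.$$
*With $m$ unrestricted, the maximum is $(j_a/2+o(1))\sqrt K$ as $K\to\infty$, where $j_a$ is the first positive zero of $J_a$. The three constants are approximately $1.202$, $1.916$ and $2.568$.*

*Proof.* By interlacing of zeros, $K_{N,a}$ increases with $N$. The formula then follows from Theorem 1, once we check that one eigenvalue can give $e_a$ descents. For $m=1$, $\lambda=0$ and $\gamma<1$,
$$R+\sigma^2=w_1(1-\gamma)+\frac{\sigma^2}{1-\gamma}.$$
Taking $w_1>\sigma^2$ settles $a=0,1$. A sufficiently small positive penalty preserves the zigzag and settles $a=2$. Finally, $4N^2s_1\to j_a^2$ (Szegő, 1975, Theorem 8.1.2). □

For a concrete example, take $\lambda=0$, eigenvalues $1/4$ and $1$, $(w_1,w_2)=(1,3/5)$ and $\sigma^2=1/20$. As $p_1\to0$, for $\gamma<1$,
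$$R+\sigma^2\to\frac1{20(1-\gamma)}+\frac{1-\gamma}{(1-3\gamma/4)^2}+\frac35(1-\gamma).$$
The values at $\gamma=0^+,\,0.1,\,0.5,\,0.8$ are approximately $1.650,\,1.647,\,1.680,\,1.620$. A third descent follows the interpolation peak. In this limit the variance is that of isotropic data, with a single peak.

Zigzags consist of finitely many strict inequalities, which has two consequences. The models in Item 3 have at least $k$ descents in their exact expected risk for all sufficiently large $d$. Also, Item 1 remains true when the sums in (1) are replaced by integrals against general spectral and signal measures on $[1/K,1]$, because a zigzag survives approximation by finitely supported measures.

### 3.2 Location and Depth of the Descents

Our extremal construction puts its oscillations at small $n/d$. Moving them to another ratio below $1$ costs only a constant factor in the condition number.

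**Theorem 2.** *Let $a\in\{0,1\}$, $\gamma_0\in(0,1)$ and*
$$K>1+\frac{K_{N,a}-1}{1-\gamma_0}.$$
*For every neighborhood of $\gamma_0$, some model of type $a$ with $N+1$ distinct eigenvalues and condition number less than $K$ has at least $N+a$ descents within that neighborhood.*

Theorem 1 counts descents of every size, and those we construct near the thresholds are shallow. For large $K$ this cannot be avoided. Say that a zigzag has *depth* $\varepsilon$ if consecutive values of $R+\sigma^2$ along it differ by a factor of at least $1+\varepsilon$.

**Theorem 3.** *There is a universal constant $C$ such that, for $0<\varepsilon<1$, every zigzag of depth $\varepsilon$ in a model with condition number at most $K$ has length at most $C\log(2K)\log(2/\varepsilon)$.*

## 4 Conclusion

Two quantities decide whether a given number of sample-wise descents is possible: the number of distinct eigenvalues and the condition number. We found the exact requirement on each for the full limiting risk. Severe ill-conditioning is unnecessary once the signal is arbitrary. Our upper bounds concern the proportional limit with a fixed normalized penalty. We do not know whether the same thresholds exclude vanishingly small oscillations in finite dimension.

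## References

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review, n.d.

F. Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372, 2023.

M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116(32), 2019.

A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.

A. Canatar, B. Bordelon, and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 12, 2021.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

Z. Derbazi. On preserving or reversing higher-order unimodality and convexity by sign-regular kernels. arXiv:2502.13136, 2025.

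S. Fomin and A. Zelevinsky. Total positivity: tests and parametrizations. *Mathematical Intelligencer*, 22, 2000.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2), 2022.

K. H. Huang, H. Ye, S. Laha, and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

D. Karp, A. Vishnyakova, and Y. Zhang. Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755, 2024.

M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

G. Mel and S. Ganguli. A theory of high dimensional regression with arbitrary correlations between input features and target functions: sample complexity, multiple descent curves and a hierarchy of phase transitions. *ICML*, 2021.

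M.-A. Moisescu-Pareja and E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.

P. Nakkiran. More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242, 2019.

P. Nakkiran, P. Venkat, S. M. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

I. Pinelis. On L'Hospital-type rules for monotonicity. *Journal of Inequalities in Pure and Applied Mathematics*, 7(2), 2006.

G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

## A The Risk as a Ratio of Linear Functionals

Since $z\,\mathrm{df}_1'=\mathrm{df}_1-\mathrm{df}_2$, we have
$$H=h+\lambda z(1-h),\qquad h=\frac{z\,\mathrm{df}_1'}{\mathrm{df}_1}.\tag{2}$$

**Lemma 1.** *A model of type $a$ has at least $N+e_a$ descents if and only if $E$ has a zigzag of length $2N+a+2$ in $I$.*

*Proof.* For $a=2$, this is the definition. If $\lambda=0$, then $zh(z)$ has a finite positive limit as $z\to\infty$.

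For $a=0$, it follows that $R\to0$ as $\gamma\uparrow1$. Since $R=0$ on $(1,\infty)$, only the last point of a zigzag of even length can exceed $1$. That point can be moved to just below $1$.

For $a=1$, the risk diverges on both sides of $1$ and decreases on $(1,\infty)$. Hence the first $2N+2$ points of a zigzag of length $2N+4$ lie in $(0,1)$. Any zigzag of length $2N+2$ in $(0,1)$ can be extended either by one point just below $1$ or by two points above $1$. This gives both implications. □

Write $\phi_z(s)=(1+zs)^{-2}$. Let $A$ denote integration against $\sigma^2\delta_0+\sum_iw_i\delta_{\lambda_i}$, so that $F(z)=A\phi_z$. For $f\in C^2[0,1]$, let $\bar f(s)=s^{-1}\int_0^sf$.

The next lemma represents $H$ through the same kernel. It uses the interlacing that underlies the classical Markov–Krein exponential representation (Krein & Nudelman, 1977).

**Lemma 2.** *There are $\mu_i\in(\lambda_i,\lambda_{i+1})$ such that*
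$$h(z)=\sum_{i\le m}\frac1{1+\lambda_iz}-\sum_{i<m}\frac1{1+\mu_iz}.\tag{3}$$
*Put $\Xi=\bigcup_{i<m}(\lambda_i,\mu_i)$ and $\Lambda=\Lambda_0+\lambda\Lambda_1$, where*
$$\Lambda_0f=\bar f(1)+\int_\Xi\frac{\bar f-f}{s}\,ds,\qquad \Lambda_1f=\int_{[0,1]\setminus\Xi}\frac{f(0)+f-2\bar f}{s^2}\,ds .$$
*Then $H(z)=\Lambda\phi_z$. If $f(0)=f'(0)=0$, then*
$$\Lambda_1f=\bar f(1)+\int_\Xi\frac{2\bar f-f}{s^2}\,ds.\tag{4}$$

*Proof.* The function $\mathrm{df}_1(z)/z$ has positive residues, so it has a zero between each two consecutive poles. Thus $\mathrm{df}_1$ is a constant multiple of
$$z\,\frac{\prod_{i<m}(1+\mu_iz)}{\prod_{i\le m}(1+\lambda_iz)}.$$
Logarithmic differentiation gives (3).

We have $\bar f'=(f-\bar f)/s$ and $\bar\phi_z(s)=(1+zs)^{-1}$. Therefore $\Lambda_0\phi_z=h$. The integrand of $\Lambda_1\phi_z$ is $z^2/(1+zs)^2$, and (3) gives $\Lambda_1\phi_z=z(1-h)$. Now apply (2).

Finally, the integrand of $\Lambda_1f$ is the derivative of $(\bar f-f(0))/s$. Integrating over $[0,1]$ and subtracting the integral over $\Xi$ proves (4). □

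The functional $\Lambda$ is bounded on $C^2[0,1]$, so it commutes with the derivatives in $z$ taken below. It is not a positive functional in general.

## B Lemmas on Jacobi Polynomials

Fix $a$ and $N$. Put $s_0=0$, $s_{N+1}=1$ and $\pi(s)=\prod_{i=1}^N(s_i-s)$. Define
$$g_j(s)=(1-s)\prod_{i=j}^N(s_i-s)^2\quad(1\le j\le N+1),\qquad f_j(s)=(s_j-s)\,g_{j+1}(s)\quad(1\le j\le N).$$
Test polynomials of this kind are familiar from the Chebyshev–Markov theory of moments. The Jacobi differential equation reads
$$s(1-s)\pi''+\big(a+1-(a+3)s\big)\pi'+N(N+a+2)\pi=0.\tag{5}$$

**Lemma 3.** *Let $1\le j\le N$ and $s\in[s_j,1]$.*

1. *If $(a,j)\ne(0,1)$, then $s(1-s)g_j(s)\le\int_0^{s_j}g_j$.*
2. *If $a=2$, then $g_j(s)\le g_j(0)/2$ and $s\,g_{j+1}(s)\le s_j\,g_{j+1}(0)$.*

*Proof of Item 1.* We use Sonine's method (Szegő, 1975, §7.31). By (5), the function $v=s^a(1-s)\pi$ satisfies
$$s(1-s)v''+(1-a)(1-s)v'+cv=0,\qquad c=(N+1)(N+a+1).$$
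Set $b=\max(2a-1,0)$ and $T=s^{-b}\big(v^2+s(1-s)v'^2/c\big)$. Then
$$T'=s^{-b}\Big(-\frac{bv^2}{s}+\frac{(2a-1-b)(1-s)-s}{c}\,v'^2\Big)\le0 .$$
By Rolle's theorem, $v'(t)=0$ for some $t\in(s_{j-1},s_j)$. Hence
$$s^{-b}v(s)^2\le T(s)\le T(t)=t^{-b}v(t)^2 .$$
Next, write
$$s(1-s)g_j(s)=s^{-b}v(s)^2\cdot\frac{s^{1+b-2a}}{\prod_{1\le i<j}(s-s_i)^2}.$$
The last factor is nonincreasing on $(s_{j-1},1]$. Indeed, its numerator is $1$ when $a\ge1$. When $a=0$, its numerator is $s$ and $j\ge2$. Since $g_j$ decreases on $[0,s_j]$, we obtain
$$s(1-s)g_j(s)\le t\,g_j(t)\le\int_0^{s_j}g_j.\tag{6}$$

*Proof of Item 2.* Let $r_j=g_j/g_j(0)=(1-s)\prod_{i=j}^N(1-s/s_i)^2$.

We first show that $r_1\le1/2$ on $[s_1,1]$. For parameters $(2,1)$ we have $|\pi|\le\pi(0)$ on $[0,1]$ (Szegő, 1975, Theorem 7.32.1), which covers $s\ge1/2$. For $s_1\le s\le1/2$, (6) gives
$$\tfrac12s_1r_1(s)\le t(1-t/s_1)^2\le\tfrac4{27}s_1 .$$

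Next we bound $r_{l+1}(s_l)$ for $1\le l\le N$. Evaluating (5) at $s_l$ gives Stieltjes's relation
$$\frac2{1-s_l}+\sum_{l<i\le N}\frac2{s_i-s_l}=\frac3{s_l}+\sum_{1\le i<l}\frac2{s_l-s_i}.$$
Thus $-r_{l+1}'(s_l)/r_{l+1}(s_l)\ge3/(2s_l)$. The function $r_{l+1}$ is convex on $[0,s_l]$, so its tangent at $s_l$ gives $1=r_{l+1}(0)\ge\frac52r_{l+1}(s_l)$.

It remains to prove that $r_{j+1}(s)\le\min(1/2,\,s_j/s)$ for $s\ge s_j$.

If $s\le2s_j$, choose $l\in\{j,\dots,N\}$ with $s\in[s_l,s_{l+1}]$. The factors $(1-s/s_i)^2$ with $j<i\le l$ are at most $1$, so
$$r_{j+1}(s)\le r_{l+1}(s)\le r_{l+1}(s_l)\le\frac12\le\frac{s_j}{s}.$$
If $s>2s_j$, the factors with $i\le j$ are at least $1$, so
$$r_{j+1}(s)\le r_1(s)\frac{s_j^2}{(s-s_j)^2}\le\frac{2s_j^2}{s^2}\le\frac{s_j}s\le\frac12 .\qquad□$$

**Lemma 4.** *Consider a model of type $a$ with $\lambda_1\ge s_1$. Let $\psi(s)=(1+zs)^{-\nu}$, where $z,\nu\ge0$.*

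1. *We have $\Lambda(q\psi)>0$ for $q\in\{1,g_1,\dots,g_{N+1},f_1,\dots,f_N\}$, with $f_1$ and $g_1$ excluded when $a=0$.*
2. *We have $\Lambda(s^af_1\psi)\ge0$.*

*Proof.* The Gauss rule for the weight $s^a(1-s)$ has nodes $s_1,\dots,s_N$ and positive weights, and it is exact through degree $2N-1$. Applying it to $f_j/(1-s)$ gives $\int_0^1s^af_j\ge0$, with strict inequality for $j\ge2$.

The function $f_j$ is nonnegative before $s_j$ and nonpositive after it. For positive nonincreasing $u$, it follows that $\int s^af_ju\ge u(s_j)\int s^af_j$, strictly if $u$ is strictly decreasing. Taking $u=\psi$ and $u=s^{-a}\psi$ yields
$$\int_0^1s^af_1\psi\ge0,\qquad \int_0^1f_j\psi>0\quad\text{for }(a,j)\ne(0,1).\tag{7}$$

For Item 2, let $f=s^af_1\psi$. On $[s_1,1]$ we have $f\le0$, so $s\bar f(s)\ge\int_0^1f\ge0$ there. Since $\Xi\subset[s_1,1]$, this gives $\Lambda_0f\ge0$. When $a=2$, it also gives $\Lambda_1f\ge0$ by (4). When $a<2$, we have $\Lambda=\Lambda_0$.

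For Item 1, let $f=q\psi$. It suffices to show that $\Lambda_0f>0$, and that $\Lambda_1f\ge0$ when $a=2$. Assign the index $j=N+1$ to $q=1$. On $[0,s_j]$, the function $f$ is a product of nonnegative, nonincreasing, convex functions, so it has these three properties. Consequently,
$$f\le\bar f\le\tfrac12\big(f(0)+f\big)\quad\text{on }(0,s_j].\tag{8}$$
Both integrands in Lemma 2 are therefore nonnegative on $(0,s_j]$. This settles $j=N+1$. For $j\le N$, put $Q=\int_0^{s_j}f$. Then (8) gives $0<Q\le s_jf(0)/2$. We now consider $s\ge s_j$.

*The case $q=g_j$.* Lemma 3 and the monotonicity of $\psi$ give $s(1-s)f(s)\le Q\le s\bar f(s)$. Hence $(\bar f-f)/s\ge-f$, and
$$\Lambda_0f\ge\int_0^1f-\int_{s_j}^1f=Q>0 .$$
If $a=2$, Lemma 3 also gives $0\le f\le f(0)/2$ on $[s_j,1]$. Together with the bound on $Q$, this gives $2\bar f\le f(0)$ there. Thus $\Lambda_1f\ge0$.

*The case $q=f_j$.* By (7), we have $f\le0\le\bar f$ on $[s_j,1]$, so $\Lambda_0f\ge\int_0^1f>0$. If $a=2$, then on this interval
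$$2\bar f(s)\le\frac{2Q}s\le f(0)\frac{s_j}s,\qquad -f(s)\le(s-s_j)g_{j+1}(s)\le f(0)\Big(1-\frac{s_j}s\Big).$$
The last inequality uses Lemma 3 and $f(0)=s_jg_{j+1}(0)$. Adding the two bounds gives $f(0)+f-2\bar f\ge0$, so $\Lambda_1f\ge0$. □

## C Proof of Theorem 1

### C.1 Proof of Item 1

Suppose that a model has at least $k$ descents and $\lambda_1\ge s_1$. By Lemma 1, $E=A\phi_z/\Lambda\phi_z$ has a zigzag of length $2N+a+2$.

Add a small atom to $A$ at a point of $(s_1,1)\setminus\{s_2,\dots,s_N\}$, leaving $\Lambda$ unchanged. The zigzag persists, so $E'$ has at least $2N+a$ distinct zeros in $I$. The positive measure $A$ is supported on $\{0\}\cup[s_1,1]$, and it has no mass at $0$ when $a=0$. We show that $E'$ has at most $2N+a-1$ zeros.

**Successive ratios.** Let $(y_1,\dots,y_{2N+1})=(1,s_N,s_N,\dots,s_1,s_1)$ and $q_r=\prod_{i\le r}(y_i-s)$. Then
$$(q_0,q_1,\dots,q_{2N+1})=(1,\,g_{N+1},\,f_N,\,g_N,\,\dots,\,f_1,\,g_1).$$
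Define
$$F_r(z)=A\big(q_r(1+zs)^{-r-2}\big),\qquad H_r(z)=\Lambda\big(q_r(1+zs)^{-r-2}\big).$$
Lemma 4 gives $H_r>0$ for $r\le2N-1$, and for $r\le2N+1$ if $a\ge1$. For these $r$, put $E_r=F_r/H_r$. Thus $E_0=E$.

Fix $r\le2N$ and write $y=y_{r+1}$, $U=(1+zy)^{r+2}F_r$ and $V=(1+zy)^{r+2}H_r$. Differentiating $\big((1+zy)/(1+zs)\big)^{r+2}$ in $z$ gives
$$(U',V')=(r+2)(1+zy)^{r+1}\,(F_{r+1},H_{r+1}).\tag{9}$$
When $H_r$ and $H_{r+1}$ are positive, so are $V$ and $V'$. Moreover, $E_r=U/V$ and $E_{r+1}=U'/V'$. As in l'Hôpital-type monotonicity rules (Pinelis, 2006), we obtain
$$E_{r+1}=E_r+\frac V{V'}E_r',\qquad VE_{r+1}'=\Big(\frac{V^2}{V'}E_r'\Big)'.\tag{10}$$
Let $Z$ count distinct zeros in $I$. Rolle's theorem and (10) give $Z(E_r')\le Z(E_{r+1}')+1$. Therefore, whenever $E_r$ is defined,
$$Z(E')\le r+Z(E_r').\tag{11}$$

**The case $a=0$.** Take $r=2N-1$, so that $q_r=g_2$ and $q_{r+1}=f_1$. The support of $A$ and its added atom give $U>0$ and, by (9), $U'<0$. Lemma 4 gives $V>0$ and $V'\ge0$. Thus $E_r'<0$, and (11) yields $Z(E')\le2N-1$.

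**The cases $a=1,2$.** Take $r=2N$, so that $q_r=f_1$. Each derivative in $z$ introduces a factor $-s$, which removes the mass of $A$ at $0$. Since $f_1\le0$ on $[s_1,1]$, strictly at the added atom,
$$F_r'>0,\qquad F_r''<0.$$
At any zero of $E_r'$, (10) shows that $E_r=E_{r+1}$. This value is positive, because $q_{r+1}=g_1$ is nonnegative and is positive at the added atom.

If $a=1$, Item 2 of Lemma 4 gives $H_r'\le0$. At a zero of $E_r'$ we would then have $0=F_r'-E_rH_r'>0$. So there is no such zero, and $Z(E')\le2N$.

If $a=2$, the same item gives $H_r''\ge0$. At every zero of $E_r'$,
$$E_r''=\frac{F_r''-E_rH_r''}{H_r}<0 .$$
Every critical point is thus a strict local maximum. There is at most one, since two would enclose a local minimum. Hence $Z(E')\le2N+1$.

In all three cases $Z(E')\le2N+a-1$, a contradiction. □

### C.2 Proof of Item 2

We use two classical facts about total positivity.

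- For increasing positive sequences $(\alpha_j)$ and $(\beta_l)$, all minors of the matrix $\big((\alpha_j+\beta_l)^{-2}\big)$ are positive (Karlin, 1968).
- A square matrix with positive minors is a product of positive diagonal matrices and matrices that add a nonnegative multiple of one coordinate to an adjacent coordinate. This is the Loewner–Whitney theorem (Fomin & Zelevinsky, 2000).

They imply the following variation-diminishing property. For related statements about ratios, see Karp et al. (2024) and Derbazi (2025).

**Lemma 5.** *Let $M$ be a square matrix with positive minors, let $u$ be a real vector, and let $v$ have positive entries. Then the sequence $(Mu)_j/(Mv)_j$ has no more descents than the sequence $u_l/v_l$.*

*Proof.* A diagonal factor leaves all ratios unchanged. Each other factor keeps the denominators positive and replaces one ratio by a convex combination of itself and a neighbor. The new sequence samples the piecewise linear interpolant of the old one in order, so it has no more descents. □

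Put $\kappa=1/z>\lambda$. By (2) and (3),
$$\frac H{\kappa-\lambda}=\int_{-\lambda}^\infty\frac{\xi(t)\,dt}{(\kappa+t)^2},\qquad \xi=\mathbf 1_{(-\lambda,0)\cup\Xi\cup(1,\infty)}.$$
Partial fractions give
$$\frac F{\kappa-\lambda}=\int_{-\lambda}^\infty\frac{B(t)\,dt}{(\kappa+t)^2}-\sum_i\frac{c_i}{(\kappa+\lambda_i)^2},$$
where
$$c_i=\frac{w_i\lambda_i^2}{\lambda+\lambda_i},\qquad B(t)=\sigma^2+\sum_{\lambda_i\le t}w_i+\sum_{\lambda_i>t}\frac{w_i\lambda^2}{(\lambda+\lambda_i)^2}.$$

Fix a zigzag of $E$, viewed as a function of $\kappa$. Approximate the two expressions by $\sum_lu_l(\kappa+t_l)^{-2}$ and $\sum_lv_l(\kappa+t_l)^{-2}$, on a finite increasing grid in $(-\lambda,\infty)$ containing all $\lambda_i$. At an ordinary grid point with Riemann weight $\Delta_l$, take
$$(u_l,v_l)=\Delta_l\big(B(t_l),\ \xi(t_l)+\varepsilon\big).$$
At $t_l=\lambda_i$, take $(u_l,v_l)=(-c_i,\varepsilon)$. For a sufficiently long and fine grid and small $\varepsilon>0$, the ratio of the sums retains the zigzag.

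On the interior of each of the $m+1$ blocks $(-\lambda,\lambda_1),[\lambda_1,\lambda_2),\dots,[\lambda_m,\infty)$, the function $B$ is a nonnegative constant and $\xi$ is nonincreasing. The ratio at each left endpoint $\lambda_i$ is nonpositive. Hence $u_l/v_l$ is nondecreasing within each block, and it has at most $m$ descents. When $a=0$, both $B$ and $\xi$ vanish on the first block. Omitting that block improves the bound to $m-1$.

Add values of $\kappa$ until the matrix $\big((\kappa_j+t_l)^{-2}\big)$ is square, and apply Lemma 5. It follows that $E$, as a function of $\kappa$, has at most $m$ descents, and at most $m-1$ if $a=0$.

Read backwards, the zigzag in Lemma 1 contains $N+1$ descents if $a\ge1$ and $N$ descents if $a=0$. In either case $m\ge N+1$. □

### C.3 Proof of Item 3

Put $D=2N+a$. We first replace $H$ by its value for isotropic data,
$$H^*(z)=\frac{1+\lambda z^2}{1+z}=\Lambda^*\phi_z,\qquad \Lambda^*f=(1+\lambda)\int_0^1f-\lambda f(0)-\frac\lambda2f'(0).$$
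Since $\phi_z(s)=\sum_{l\ge0}(l+1)(-zs)^l$, a bounded functional $L$ satisfies $L\phi_z=O(z^{D+1})$ exactly when it annihilates the polynomials of degree at most $D$.

**A flat curve.** Interpolate at $0$ with multiplicity $a$ and at $s_1,\dots,s_{N+1}$. For a polynomial $f$ of degree at most $D$, the remainder is $s^a(1-s)\pi$ times a polynomial of degree less than $N$. Its integral vanishes by orthogonality. We obtain a quadrature rule
$$\int_0^1f=c_0f(0)+c_1f'(0)+\sum_{i=1}^{N+1}\omega_if(s_i)\qquad(\deg f\le D),\tag{12}$$
in which $c_l=0$ for $l\ge a$. Its coefficients have the following signs.

- Testing $s^a(1-s)\pi^2/(s-s_i)^2$ and $s^a\pi^2$ shows that every $\omega_i>0$.
- If $a=1$, testing $g_1$ gives $c_0>0$.
- If $a=2$, testing $sg_1$ gives $c_1>0$. Testing $g_1$ gives $c_0>2c_1$, because $-g_1'(0)/g_1(0)>2$. Testing $1$ gives $c_0<1$.

We may therefore choose the following parameters of type $a$:
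$$\lambda=\frac{2c_1}{1-2c_1},\qquad\sigma^2=(1+\lambda)(c_0-2c_1),\qquad\lambda_i=s_i,\qquad w_i=(1+\lambda)\omega_i .$$
By (12), $A$ and $\Lambda^*$ agree through degree $D$. Hence $E^*:=F/H^*=1+O(z^{D+1})$.

**Perturbing the curve.** Vary $\lambda_1,\dots,\lambda_N$ and $w_1,\dots,w_{N+1}$. Also vary $\sigma^2$ if $a\ge1$, and $\lambda$ if $a=2$. These are $D+1$ parameters. We claim that the map from them to the Taylor coefficients of $E^*$ of orders $0,\dots,D$ has invertible derivative at the chosen point.

The variation of $E^*$ is $(\dot F-\dot H^*)/H^*$ modulo $z^{D+1}$. If it vanishes, then every polynomial $f$ of degree at most $D$ satisfies
$$\dot{(\sigma^2)}f(0)+\sum_{i=1}^{N+1}\dot w_if(s_i)+\sum_{i=1}^{N}w_i\dot\lambda_if'(s_i)=\dot\lambda\Big(\int_0^1f-f(0)-\tfrac12f'(0)\Big).$$
For $a=2$, the choice $f=sg_1$ gives $\dot\lambda(c_1-\frac12)g_1(0)=0$, so $\dot\lambda=0$. In each case, the remaining evaluations are linearly independent by Hermite interpolation. All variations therefore vanish, which proves the claim.

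Choose a polynomial $P$ of degree at most $D$ with $P(l)=(-1)^{l+1}$ for $l=1,\dots,D+1$. For small $\tau>0$, the inverse function theorem gives parameters for which the degree-$D$ Taylor polynomial of $E^*$ is $1+\tau^{D+1/2}P(z/\tau)$. These parameters tend to the original ones as $\tau\to0$, so the Taylor remainder is uniform. Thus
$$E^*(l\tau)=1+(-1)^{l+1}\tau^{D+1/2}+O(\tau^{D+1}),\qquad l=1,\dots,D+1.\tag{13}$$
This is a zigzag of length $D+1$. It ends with a rise if $a=0,2$ and with a fall if $a=1$.

At the original parameters, the limit of $E^*$ at the right end of $I$ is $0$ for $a=0$, is $\infty$ for $a=1$, and is $F(1/\lambda)<F(0)=1$ for $a=2$. One fixed point near that end therefore extends (13) to a zigzag of length $D+2$, for all small $\tau$. Fix such a $\tau$ for which also $1/\lambda_1<K$.

**Returning to a model.** Set $p_1=\dots=p_N=\delta$ and $p_{N+1}=1-N\delta$. As $\delta\to0$, we have $H\to H^*$ pointwise. For small $\delta>0$, the true curve $E$ has the same zigzag. Lemma 1 gives at least $k$ descents, and Item 2 excludes more. □

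## D Proof of Theorem 2

Here $\lambda=0$, so $E^*=(1+z)F$. Mark with tildes the curve and parameters that satisfy (13). Put $z_0=\gamma_0/(1-\gamma_0)$, keep the same noise level, and define
$$z=z_0+(1+z_0)\tilde z,\qquad\lambda_i=\frac{\tilde\lambda_i}{1+z_0-z_0\tilde\lambda_i},\qquad w_i=\tilde w_i(1+z_0\lambda_i)^2 .$$
Then $1+z\lambda_i=(1+z_0\lambda_i)(1+\tilde z\tilde\lambda_i)$, and therefore $E^*(z)=(1+z_0)\tilde E^*(\tilde z)$.

The zigzag (13) contains $N+a$ descents. After this change of variables, it lies within $O(\tau)$ of $z_0$. The largest eigenvalue is still $1$, and
$$\frac1{\lambda_1}=1+\frac{1/\tilde\lambda_1-1}{1-\gamma_0}<K$$
for small $\tau$. Choose the proportions as in Appendix C.3. As $\delta\to0$, the zigzag persists and $\gamma(z)\to z/(1+z)$. Taking first $\tau$ and then $\delta$ small places it in the required neighborhood. □

## E Proof of Theorem 3

After discarding at most three final points, the zigzag lies in the range of $\gamma(z)$. Write $\kappa=1/z$, and partition $[1/K,1]$ into at most $1+\log_2K$ blocks, each contained in an interval $[b,2b]$.

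On such a block, $|s-3b/2|/(\kappa+3b/2)\le1/3$. For $j=1,2$, the Taylor polynomial of $(\kappa+s)^{-j}$ of degree $2L-1$ about $3b/2$ therefore has relative error $O(L9^{-L})$, uniformly in $\kappa>0$.

On each block, replace the measures $\sum_ip_i\lambda_i\delta_{\lambda_i}$ and $\sum_iw_i\delta_{\lambda_i}$ by their $L$-point Gauss rules. Leave a measure unchanged if it has at most $L$ atoms there. These rules are positive and preserve moments through degree $2L-1$. Hence each of
$$\mathrm{df}_1=\sum_i\frac{p_i\lambda_i}{\kappa+\lambda_i},\qquad \mathrm{df}_1-\mathrm{df}_2=\sum_i\frac{\kappa p_i\lambda_i}{(\kappa+\lambda_i)^2},\qquad F$$
changes by a factor $1+O(L9^{-L})$. So do $h$, $H=\lambda z+(1-\lambda z)h$ and $E$. For $L$ a sufficiently large multiple of $\log(2/\varepsilon)$, the zigzag survives.

Renormalizing the new proportions does not change $h$. Giving the new signal nodes sufficiently small positive proportions also preserves the zigzag. We obtain a model with $m'\le2L(1+\log_2K)$ distinct eigenvalues. By Item 2 of Theorem 1, it has at most $m'+1$ descents, so all its zigzags have length at most $2m'+3$. This proves the bound. □
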